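# Two-Stage Data Synthesization with Anchored Pairing: A Sharp Trade-off between Privacy and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage synthesis blends original and synthetic inputs and labels the result by kernel ridge regression (KRR). Its existing prediction guarantee contains a total variation penalty that diverges with the sample size for any fixed imperfect generator. That guarantee also concerns a different release from the accompanying privacy guarantee. We first determine the worst-case order of the prediction error under the same assumptions, and show that any fixed positive hybrid weight permits the minimax rate with an arbitrary generator. We then study the record-wise hybrid used in practice, for Sobolev-type kernels on a cube. We prove a prediction bound for nearest-neighbor pairing, and we propose an anchored pairing that meets any prescribed disclosure budget, including zero. A lower bound valid for all pairings shows that its privacy–prediction trade-off is optimal up to constants.

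## 1. Introduction

Organizations that cannot share their records often share synthetic ones, and recipients increasingly use them to train predictors. A provider therefore needs two assurances about a single release: that few confidential values can be located from it, and that a model trained on it predicts well on real inputs.

Liu et al. (2026) proposed a two-stage strategy for this purpose. The first stage blends the $n$ original inputs with generated ones, using a weight $\alpha$. The second labels the blended inputs with a KRR model fitted to the original data. Their Theorem 1 bounds the error of a recipient who runs KRR with parameter $\lambda^*$ by

$$
\frac{2(1-\alpha)}{\lambda^*}\|\rho-\rho^*\|_{tv}+C\,n^{-\frac{r}{2r+s}},\tag{1}
$$

where $\rho$ and $\rho^*$ are the original and generated input laws, and $r,s$ are regularity and capacity exponents. For uniform inputs on $[0,1]^d$ and attack tolerance $\eta$, it also bounds the disclosed fraction of records by

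$$
1-\Big(1-\frac{2\eta}{1-\alpha}\Big)^d.\tag{2}
$$

Two gaps remain. First, (1) gives the minimax rate only when $(1-\alpha)\|\rho-\rho^*\|_{tv}\lesssim n^{-(1+r)/(2r+s)}$, which is at most $n^{-2/3}$. Second, (1) is derived for inputs drawn from a mixture of two laws, whereas (2) is derived, in expectation, for convex combinations of independent records. The implemented algorithm uses a third mechanism, convex combinations of nearest neighbors. This paper addresses both gaps.

### 1.1 Contributions

On the theoretical side, Theorem 1 replaces (1) by a bound that is sharp throughout the parameter range of Liu et al. It reduces their penalty by at least a factor $n^{-r/(2r+s)}$, and removes it for fixed $\alpha>0$ once $\lambda^*$ is small enough. Theorem 2 gives a prediction guarantee for their implemented algorithm.

On the methodological side, we show that neither independent nor nearest-neighbor pairing satisfies both (1) and (2). We introduce an anchored pairing with guarantees on both privacy and prediction (Theorem 3), and prove that no pairing does better in the worst case (Theorem 4). For a data provider, these results identify the generator accuracy and the disclosure budget that optimal prediction requires. They also show that the budget needs to be spent only near the boundary of the input domain.

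### 1.2 Organization

Section 2 gives the setting and related work. Section 3 describes the anchored pairing. Section 4 states the guarantees, and Section 5 establishes the sharp trade-off. Section 6 concludes. All proofs are in the Appendix.

## 2. Problem Setting and Related Work

### 2.1 Privacy principle

We use the privacy principle of Liu et al. (2026), written as a fraction.

**Definition 1 (Location-based interval disclosure).** For original inputs $X=(x_i)_{i\le n}$ and released inputs $Z=(z_i)_{i\le n}$ in $\mathbb R^d$,

$$
LID(X,Z,\eta)=\frac1n\#\big\{i:\ |z_i^{(j)}-x_i^{(j)}|\le\eta\text{ for some }j\big\}.
$$

Each released record is compared with the original from which it was formed, so reordering the rows earns no credit. LID measures location attacks and does not imply differential privacy.

### 2.2 Problem setting

The provider holds $D=\{(x_i,y_i)\}_{i\le n}$. The $x_i$ are i.i.d. from $\rho$, and $y_i=f^\star(x_i)+\epsilon_i$ with independent $\mathcal N(0,\sigma^2)$ noise. Let $K$ be a Mercer kernel on a compact space $\mathcal X$, with $K(x,x)\le\kappa^2$ and reproducing kernel Hilbert space $\mathcal H_K$. Write $\|\cdot\|_\rho$ for the $L^2_\rho$ norm and $\|f\|_Z^2=n^{-1}\sum_if(z_i)^2$.

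The provider releases $\{(z_i,\hat f(z_i))\}_{i\le n}$ and the public computes $f_Z$, where

$$
\hat f=\arg\min_{f\in\mathcal H_K}\frac1n\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_K^2,\qquad
f_Z=\arg\min_{f\in\mathcal H_K}\|f-\hat f\|_Z^2+\lambda^*\|f\|_K^2 .
$$

For $\lambda^*=0$, $f_Z$ is the minimum-norm interpolant. Generator accuracy is measured by $\tau=\sup_A|\rho(A)-\rho^*(A)|\le\|\rho-\rho^*\|_{tv}$. We distinguish two hybrid operations.

- *Mixture hybrid:* the $z_i$ are i.i.d. from $\rho_\alpha=\alpha\rho+(1-\alpha)\rho^*$, with arbitrary dependence on $D$. We also allow $\rho^*$ to be learned from $D$, with the $z_i$ i.i.d. given $D$.
- *Convex hybrid:* $z_i=\alpha x_i+(1-\alpha)\xi_{\pi(i)}$, where $S=(\xi_i)_{i\le n}$ is the generated list and $\pi$ is a pairing.

*Independent pairing* takes $\pi(i)=i$ with $S$ independent of $D$. *Nearest-neighbor pairing*, used in Algorithm 1 of Liu et al., gives $x_1,x_2,\dots$ in turn the nearest unused point of $S$. Our goal is the smallest error $\|f_Z-f^\star\|_\rho$ subject to $LID\le U$ when $\tau\le V$.

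### 2.3 Related work

Hybrid microdata go back to Dandekar et al. (2002). Lautraite et al. (2026) study the privacy risks of generators that combine neighboring records. Ding et al. (2026) obtain minimax results for differentially private synthetic data, under different privacy and utility criteria.

The closest prediction result is that of Ma et al. (2023). For targets in $\mathcal H_K$, they bound the squared bias of unweighted KRR under covariate shift by a constant times the ridge parameter times the likelihood-ratio bound. At $r=1/2$, the entry $\lambda^*/\alpha$ in our Theorem 1 is that bias. Gogolashvili et al. (2023) and Liu and Guo (2025) study importance weighting under source conditions. Wang (2023) and Yamamoto and Wainwright (2026) study pseudo-labels under shift. These works do not address the joint dependence on $(\alpha,\tau,\lambda^*)$, matched designs, or disclosure constraints.

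We borrow two tools from approximation theory. Proposition 1 adapts the superconvergence argument for kernel interpolation (see Karvonen et al. 2025) to ridge regression with estimated labels. Lemma 4 is a version of the sampling inequalities of Narcowich et al. (2005) and Wendland and Rieger (2005).

## 3. Two-Stage Data Synthesization with Anchored Pairing

In this section $\mathcal X=[0,1]^d$ and $\rho$ has a density with values in $[1/p,p]$. Throughout the paper, $\delta\in(0,1)$ and $\nu=n^{-1}\log(n/\delta)$.

### 3.1 Distribution retention: faithful lists

Our only requirement on the generator is that it leave no large region underpopulated. A *box* is a product of intervals. A list $S$ of $n$ points of $\mathcal X$ is *$V$-faithful* if

$$
\#(S\cap Q)/n\ \ge\ \rho(Q)/2-V-C_2\nu\qquad\text{for every box }Q,
$$

where $C_2=C_2(d)\ge1$ is the constant of Lemma 3. By that lemma, an i.i.d. sample from any $\rho^*$ with $\tau\le V$ is $V$-faithful with probability at least $1-\delta$. The definition involves no independence, so it also applies to Latin hypercube samples and to generators trained on $D$.

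### 3.2 Hybrid operation: anchored pairing

The method first fixes lattice points, called anchors, near which released records should fall. It writes each anchor as a convex combination of two points that are well separated in every coordinate, and then finds records near those two points. Near the boundary such a separation is impossible, so the method uses a sparser lattice and charges those records to the budget $U$.

Put $\ell_0=(C_3/n)^{1/d}$ and $h(V)=C_4(V+\nu)^{1/d}$, with constants depending only on $d$ and $p$.

**Algorithm 1 (Anchored two-stage synthesis).**

*Input:* $D$, a $V$-faithful list $S$, $\alpha\in[0,1)$, tolerance $\eta$, and budget $U$.

*Stage 1.*

1. Set $\gamma=\frac{\eta}{1-\alpha}+3\sqrt d\,h(V)$, $W=\min\{\alpha,1-\alpha\}\gamma$, and $\mathcal C=[W,1-W]^d$.
2. **Protected anchors.** For each $u\in\ell_0\mathbb Z^d\cap\mathcal C$, choose $v\in\{-\gamma,\gamma\}^d$ so that $a_u=u-(1-\alpha)v$ and $a'_u=u+\alpha v$ lie in $\mathcal X$.
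3. **Exposed anchors.** If $U>0$, let $\ell_1$ be the least positive integer multiple of $\ell_0$ with $Un\ell_1^d\ge2^{d+1}dW$. If $\ell_1\le W$, make each $u\in\ell_1\mathbb Z^d\cap(\mathcal X\setminus\mathcal C)$ an anchor, with $a_u=a'_u=u$.
4. For each anchor in turn, pair the unused original nearest to $a_u$ with the unused point of $S$ nearest to $a'_u$.
5. Call $(x,\xi)$ *compatible* if all their coordinates differ by more than $\eta/(1-\alpha)$. Pair the remaining records by a perfect matching of compatible pairs.

*Stage 2.* Release $z_i=\alpha x_i+(1-\alpha)\xi_{\pi(i)}$ with label $\hat f(z_i)$.

Stage 1 runs in polynomial time and uses neither the labels, the kernel, nor $\lambda^*$.

## 4. Theoretical Verification

Let $L_K$ be the integral operator of $K$ on $L^2_\rho$.

**Assumption 1.** $f^\star=L_K^rh^\star$ for some $h^\star\in L^2_\rho$, and $\mathcal N(t)=\operatorname{Tr}(L_K(L_K+t)^{-1})\le C_1t^{-s}$ for all $t>0$. Here $r,s\in(0,1]$ and $2r+s>1$.

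These are the regularity and capacity conditions of Liu et al. We take

$$
\lambda=n^{-1/(2r+s)},\qquad 0\le\lambda^*\le\lambda,
$$

and assume that $n\ge4$ and $\lambda\ge C_0\nu$ for a large constant $C_0$. This holds for all large $n$. Constants depend only on $\sigma,\kappa,\|h^\star\|_\rho$ and the constants in the assumptions. They never depend on $n,\delta,\alpha,\lambda^*,\eta,U,V$ or the generator.

Liu et al. require $n^{-1}\log^4n\le\lambda^*\le\lambda$. For $r<1/2$ they prescribe $\lambda\sim n^{-1/(1-r)}$, which leaves no admissible $\lambda^*$ for large $n$. Our range of $(r,s)$ therefore contains every nonvacuous case of their theorem.

Let $\omega=\log(4/\delta)$ if $r\ge1/2$ and $\omega=\delta^{-1/2}$ otherwise. Define

$$
\mathcal E(\Gamma)=\lambda^r(1+\Gamma/\lambda)^{q},\qquad q=\max\{r,1/2\}.
$$

For $r\ge1/2$ this equals $(\lambda+\Gamma)^r$. The minimax rate is $\mathcal E(0)=n^{-r/(2r+s)}$.

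**Theorem 1 (Mixture hybrid).** *Under Assumption 1, for any $\alpha\in[0,1]$ and any $\rho^*$, with probability at least $1-\delta$,*

$$
\|f_Z-f^\star\|_\rho\le C\omega\,\mathcal E\Big(\min\Big\{(1-\alpha)\tau,\ \frac{\lambda^*+\nu}{\alpha}\Big\}\Big).\tag{3}
$$

*Conversely, let $n\ge n_0(r,s,\sigma)$, $\alpha,V\in[0,1]$ and $\lambda^*\in[0,\lambda]$. There is an instance of Assumption 1 with $\kappa^2=C_1=2$, $\|h^\star\|_\rho=1$ and $\tau\le V$ such that, with probability at least $0.9$,*

$$
\|f_Z-f^\star\|_\rho\ge c\,\mathcal E\Big(\min\Big\{(1-\alpha)V,\ \frac{\lambda^*+1/n}{\alpha}\Big\}\Big).\tag{4}
$$

Fractions with denominator $\alpha=0$ are read as $+\infty$. Theorem 1 improves (1) in three respects.

- *A smaller penalty.* The right side of (3) is at most $C\omega\lambda^r(1+(1-\alpha)\tau/\lambda^*)$. The penalty in (1) is thus multiplied by $\lambda^r$.
- *No accuracy requirement.* If $\alpha\gtrsim(\lambda^*+\nu)/\lambda$, the minimax rate holds for every generator, even one with $\tau=1$. This allows $\alpha$ to decay polynomially in $n$.
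- *Sharpness.* At fixed confidence, (3) and (4) match whenever $\lambda^*\ge n^{-1}\log n$. Below that value they differ by at most a logarithm.

For the convex hybrid, Assumption 1 alone gives no guarantee. Let $\rho=\rho^*$ be uniform on a circle, let $S$ be independent of $D$, and let $0<\alpha<1$. With probability at least $0.9$, all points $\alpha x_i+(1-\alpha)\xi_j$ lie at distance at least some $t_n>0$ from the circle. Take a continuous $\chi$ with values in $[0,1]$ that equals 1 on the circle and vanishes from distance $t_n$ onward. Then $K=\chi\otimes\chi$ and $f^\star=\chi$ satisfy Assumption 1 with all constants equal to 1, yet $f_Z=0$ for every pairing. We therefore add a geometric condition.

**Assumption 2.** $\mathcal X=[0,1]^d$, $\rho$ has a density with values in $[1/p,p]$, and $\|f\|_{H^m(\mathcal X)}\le C_K\|f\|_K$ for all $f\in\mathcal H_K$ and some real $m>d/2$.

The kernel condition covers Matérn, Wendland and Gaussian kernels. The Wendland kernel used by Liu et al. has $d=m=3$. Set

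$$
\Gamma_V=\big((1-\alpha)^dV\big)^{2m/d},\qquad
\Gamma_U=\min\Big\{(\alpha\eta)^{2m},\ \frac{\alpha\eta\lambda^*}{U}+\Big(\frac{\alpha\eta}{nU}\Big)^{2m/d}\Big\},
$$

with $\Gamma_U=(\alpha\eta)^{2m}$ when $U=0$.

**Theorem 2 (Nearest-neighbor pairing).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$, simultaneously for all $\alpha,V\in[0,1]$ and all $V$-faithful $S$. Nearest-neighbor pairing satisfies*

$$
\|f_Z-f^\star\|_\rho\le C\omega\,\mathcal E(\Gamma_V).
$$

*It also has $LID(X,Z,\eta)\ge c$ whenever $\eta\ge C(1-\alpha)(V+\nu)^{1/d}$.*

**Theorem 3 (Anchored pairing).** *Let Assumptions 1 and 2 hold. Let $\alpha\in[0,1)$, $U\in[0,1]$, $V\le c_0$ and $\eta\le c_0(1-\alpha)$, where $c_0=c_0(d,p)>0$. With probability at least $1-\delta$, for every $V$-faithful $S$, Algorithm 1 can be completed and its release satisfies*

$$
LID(X,Z,\eta)\le U\qquad\text{and}\qquad\|f_Z-f^\star\|_\rho\le C\omega\,\mathcal E(\Gamma_V+\Gamma_U).
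$$

The budget $U=\alpha\eta$ is already smaller than (2). It gives $\Gamma_U\le2\lambda$, so it costs nothing in the rate.

## 5. Sharp Privacy–Prediction Trade-off

In this section $\rho$ is uniform on $[0,1]^d$ and $K$ is the periodic Sobolev kernel, for which $L_K=(I-\Delta)^{-m}$ and $s=d/(2m)$. We take $1/2\le r\le1$ and $n$ sufficiently large. The list $S$ is i.i.d. from $\rho^*$ and independent of $D$.

**Theorem 4 (All pairings).** *Let $\alpha\in[0,1)$, $\eta\in(0,1]$, $U\in[0,1]$ and $V\le1/2$. Suppose $\Gamma_V+\Gamma_U\ge C\lambda$. There exist $\rho^*$ with $\tau\le V$ and $f^\star$ with $\|h^\star\|_\rho\le1$ such that, with probability at least $0.9$, every map $\pi$ with $LID(X,Z,\eta)\le U$ has*

$$
\|f_Z-f^\star\|_\rho\ge c(\Gamma_V+\Gamma_U)^r .
$$

The map $\pi$ may depend on the labels and may reuse generated records. Moreover, no estimator has worst-case error of smaller order than $\lambda^r$ over this Sobolev class, by the classical minimax bound (see Caponnetto and De Vito 2007, Fischer and Steinwart 2020). Hence, in the range of Theorem 3 and at constant confidence, the best worst-case error of a convex hybrid has order

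$$
n^{-\frac r{2r+s}}+\big((1-\alpha)^dV\big)^{r/s}+\min\Big\{(\alpha\eta)^{dr/s},\ \Big(\frac{\alpha\eta\lambda^*}{U}\Big)^r+\Big(\frac{\alpha\eta}{nU}\Big)^{r/s}\Big\}.
$$

The minimax rate is therefore attainable exactly when the following two conditions hold.

- *Generator accuracy:* $(1-\alpha)^dV\lesssim n^{-s/(2r+s)}$. For $d=m=3$, $r=1/2$ and fixed $\alpha$, this asks for $V\lesssim n^{-1/3}$, whereas (1) asks for $V\lesssim n^{-1}$.
- *Disclosure budget:* either $\alpha\eta\lesssim\lambda^{1/(2m)}$, or $U\gtrsim\alpha\eta\,(\lambda^*/\lambda+n^{-2r/(2r+s)})$. With a small $\lambda^*$, disclosure can thus vanish polynomially in $n$, whereas (2) is constant.

The two earlier pairings do not achieve this trade-off, even with a perfect generator.

**Corollary 1.** *Let $\rho^*=\rho$, $\alpha=1/2$ and $\lambda^*=\lambda$.*

*(i) For some $f^\star$ with $\|h^\star\|_\rho\le1$, independent pairing has error at least $c\lambda^{r/(1+s)}$ with probability at least $0.8$. It therefore violates (1).*

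*(ii) For every fixed $\eta>0$, nearest-neighbor pairing has $LID\ge c$ with probability tending to one. It therefore violates (2) for small $\eta$.*

## 6. Conclusions

For the mixture hybrid, we found the worst-case prediction error and showed that optimal prediction does not require an accurate generator. For the convex hybrid, we gave one release with both privacy and prediction guarantees, and proved that its trade-off cannot be improved by any pairing.

Three questions remain open: (1) whether the logarithm in (3) is needed when $\lambda^*<n^{-1}\log n$; (2) the sharp trade-off for the convex hybrid when $r<1/2$ or the domain is not a cube; and (3) the empirical performance of anchored pairing, whose constants we have not optimized.

## Appendix. Proofs

Dividing $\delta$ among a bounded number of events changes only constants, and we do so without comment.

### A.1 Operator representation and error decomposition

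On $\mathcal H_K$, let $K_x=K(x,\cdot)$, $T=\int K_x\otimes K_x\,d\rho$ and $T_Z=n^{-1}\sum_iK_{z_i}\otimes K_{z_i}$. Then

$$
f_Z=(I-R)\hat f,\qquad R=\lambda^*(T_Z+\lambda^*)^{-1}.
$$

For $\lambda^*=0$, $R$ is the projection onto $\ker T_Z$. In both cases $0\preceq R\preceq I$ and $R^{1/2}T_ZR^{1/2}\preceq\lambda^*I$.

Let $f_\lambda=(T+\lambda)^{-1}\mathbb E[yK_x]$. If $(t_j,\phi_j)$ are the eigenpairs of $L_K$ with $t_j>0$, the functions $\sqrt{t_j}\phi_j$ are orthonormal in $\mathcal H_K$, and

$$
f_\lambda=\sum_j\frac{t_j^{r+1/2}}{t_j+\lambda}\langle h^\star,\phi_j\rangle_\rho\sqrt{t_j}\phi_j,\qquad\|f_\lambda-f^\star\|_\rho\le\lambda^r\|h^\star\|_\rho.\tag{5}
$$

The first two lemmas are standard.

**Lemma 1** (Rudi et al. 2013, Lemma 3.6). *If $Z$ consists of $n$ i.i.d. points from $P$, then with probability at least $1-\delta$,*

$$
\|f\|_P^2\le2\|f\|_Z^2+C\kappa^2\nu\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.
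$$

The cited result reads $T_P+t\preceq2(T_Z+t)$ for $C\kappa^2\nu\le t\le\|T_P\|$. If $C\kappa^2\nu>\|T_P\|$, the claim is trivial.

**Lemma 2.** *With probability at least $1-\delta$, $\|(T+\lambda)^{1/2}(\hat f-f_\lambda)\|_K\le C\omega\lambda^r$.*

**Proof.** Put $\zeta_i=(y_i-f_\lambda(x_i))(T+\lambda)^{-1/2}K_{x_i}$, with average $\bar\zeta$. Since $\mathbb E[(y-f_\lambda(x))K_x]=\lambda f_\lambda$,

$$
\hat f-f_\lambda=(T_X+\lambda)^{-1}(T+\lambda)^{1/2}(\bar\zeta-\mathbb E\zeta).
$$

Lemma 1 and $\lambda\ge C_0\nu$ give $T+\lambda\preceq2(T_X+\lambda)$. The norm in question is therefore at most $2\|\bar\zeta-\mathbb E\zeta\|_K$. By (5) and $2r+s>1$,

$$
\mathbb E\|\zeta\|_K^2\le\sigma^2\mathcal N(\lambda)+\kappa^2\lambda^{2r-1}\|h^\star\|_\rho^2\le C\lambda^{-s}=Cn\lambda^{2r}.
$$

Chebyshev's inequality settles the case $r<1/2$.

For $r\ge1/2$ we have $|f^\star-f_\lambda|\le C$. Hence $\mathbb E\|\zeta-\mathbb E\zeta\|_K^k\le\frac12k!\,v^2M^{k-2}$ for all $k\ge2$, with $v^2=C\lambda^{-s}$ and $M=C\lambda^{-1/2}$. Under this condition, Bernstein's inequality in Hilbert space (Caponnetto and De Vito 2007, Proposition 2) gives

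$$
\|\bar\zeta-\mathbb E\zeta\|_K\le2(M/n+v/\sqrt n)\log(2/\delta)\le C\omega\lambda^r
$$

with probability at least $1-\delta$. ∎

**Proposition 1.** *On the event of Lemma 2, every list $Z$ such that*

$$
\|f\|_\rho^2\le A\|f\|_Z^2+B\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K\tag{6}
$$

*satisfies $\|f_Z-f^\star\|_\rho\le C\omega\,\mathcal E(A\lambda^*+B)$.*

**Proof.** Let $\Lambda=\lambda+A\lambda^*+B$. By (6), $R^{1/2}(T+\Lambda)R^{1/2}\preceq2\Lambda I$. Equivalently, $\|(T+\Lambda)^{1/2}R(T+\Lambda)^{1/2}\|\le2\Lambda$. Therefore

$$
\|Rf\|_\rho\le2\Lambda\|(T+\Lambda)^{-1/2}f\|_K\qquad\text{for all }f\in\mathcal H_K.
$$

For $f=\hat f-f_\lambda$, Lemma 2 bounds this by $C\omega\Lambda^{1/2}\lambda^{r-1/2}$. For $f=f_\lambda$, (5) bounds it by

$$
2\Lambda\|h^\star\|_\rho\sup_{t>0}\frac{t^{1+r-q}}{t+\lambda}\cdot\frac{t^{q-1/2}}{(t+\Lambda)^{1/2}}\le2\|h^\star\|_\rho\lambda^{r-q}\Lambda^q .
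$$

Finally, $f_Z-f^\star=(\hat f-f^\star)-R\hat f$, and $\|\hat f-f^\star\|_\rho\le C\omega\lambda^r$ by Lemma 2 and (5). Each of the three bounds is at most $C\omega\lambda^r(\Lambda/\lambda)^q$. ∎

### A.2 Proof of Theorem 1

*Upper bound.* For $f\in\mathcal H_K$,

$$
\|f\|_\rho^2\le\alpha^{-1}\|f\|_{\rho_\alpha}^2,\qquad
\|f\|_\rho^2\le\|f\|_{\rho_\alpha}^2+(1-\alpha)\tau\kappa^2\|f\|_K^2 .
$$

Apply Lemma 1 with $P=\rho_\alpha$, conditionally on $D$ if $\rho^*$ is learned. Then (6) holds both with $(A,B)=(2/\alpha,\,C\nu/\alpha)$ and with $(A,B)=(2,\,C\nu+\kappa^2(1-\alpha)\tau)$. Since $\lambda^*+\nu\le2\lambda$, Proposition 1 gives (3).

*Lower bound.* Let $\Theta\le1$ be the minimum in (4), and let $\varepsilon=1/100$. Use the linear kernel on $\{0,e_1,e_2,u\}\subset\mathbb R^2$, where $u=e_1+e_2$, and identify functions with vectors.

Let $\rho$ put mass $p_1$ at $e_1$, mass $p_2=\lambda$ at $e_2$, and the rest at $0$. Then $\mathcal N(t)\le\min\{2,1/t\}\le2t^{-s}$. For an index $j$ chosen below, take $f^\star=Fe_j$ with $F=p_j^{r-1/2}$, so that $\|h^\star\|_\rho=1$. Our choices will ensure $p_j\ge\lambda$ and $F\ge\lambda^{r-1/2}$.

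Let $\hat p_k$ be the empirical masses. Coordinate $k$ of $\hat f$ equals $\hat p_kf^\star_k/(\hat p_k+\lambda)$ plus a centered term of variance at most $\sigma^2/(4n\lambda)\le\sigma^2\lambda^sF^2$. Since $np_j\ge n\lambda\to\infty$, uniformly in the parameters,

$$
\hat f/F=\beta e_j+o_P(1),\qquad\beta=p_j/(p_j+\lambda)\in[1/2,1].\tag{7}
$$

If $\varepsilon^2\Theta<2\lambda$, take $p_1=0$, $j=2$ and $\rho^*=\rho$. With probability tending to one, $\|f_Z\|_K\le\|\hat f\|_K\le0.6F$. The error is then at least $0.4\lambda^r\ge c\,\mathcal E(\Theta)$.

Otherwise take $p_1=\varepsilon^2\Theta\ge2\lambda$, with $j=1$ if $r\ge1/2$ and $j=2$ if $r<1/2$. Let $\rho^*$ put mass $p_1+p_2$ at $u$ and the rest at $0$. Then $\tau\le2p_1\le V$. Also $\alpha\le2\lambda/\Theta\le1/2$, so the fraction $\mu$ of released points equal to $u$ is at least $\lambda$ with probability tending to one.

The number $N$ of released points in $\{e_1,e_2\}$ has mean at most $2\varepsilon^2(n\lambda^*+1)$. If $N>\varepsilon n\lambda^*$, then $N\ge\varepsilon(n\lambda^*+1)/2$, because $N$ is a positive integer. By Markov's inequality this has probability at most $4\varepsilon$.

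Outside these exceptional events, $T_Z=\mu uu^\top+E$ with $0\preceq E\preceq\varepsilon\lambda^*I$. The resolvent identity (or $E=0$, when $\lambda^*=0$) gives

$$
\|I-R-g\,uu^\top\|\le\varepsilon,\qquad g=\mu/(2\mu+\lambda^*)\in[1/3,1/2].
$$

By (7), the first coordinate of $f_Z/F$ is within $\varepsilon+o_P(1)$ of $g\beta\in[1/6,1/2]$. The first coordinate of $f^\star/F$ is 0 or 1. So with probability at least $0.96-o(1)$, the error is at least

$$
\sqrt{p_1}\,F/10=\lambda^r(p_1/\lambda)^q/10\ge c\,\mathcal E(\Theta).\qquad∎
$$

### A.3 Counting, sampling and matching

Assumption 2 is in force from now on. Points are counted with multiplicity.

**Lemma 3.** *For $k\le n$ i.i.d. points from a law $P$, with probability at least $1-\delta/4$, the number $N(Q)$ of points in every box $Q$ satisfies*

$$
kP(Q)/2-C_2n\nu\le N(Q)\le2kP(Q)+C_2n\nu .
$$

**Proof.** Boxes have VC dimension $2d$. Let $P_k$ be the empirical law. The relative deviation inequalities (Boucheron et al. 2005, Theorem 5.1) give $P-P_k\le\sqrt{tP}$ and $P_k-P\le\sqrt{tP_k}$ on all boxes, with $t=C(d)\log(n/\delta)/k$. Apply $\sqrt{ab}\le(a+b)/2$. ∎

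**Lemma 4.** *Suppose every open cube in $\mathcal X$ of side $b\ge b_0$ contains at least $\beta nb^d$ points of $Z$. Then (6) holds with $A=C/\beta$ and $B=Cb_0^{2m}$.*

**Proof.** Let $|f|_{m,Q}$ be the Sobolev seminorm on $Q$, in Slobodeckij form for fractional $m$. By the Bramble–Hilbert lemma (Dupont and Scott 1980) and Sobolev embedding, some polynomial $P$ of degree less than $m$ satisfies $\|f-P\|_\infty\le C|f|_{m,\mathcal X}$.

On this finite-dimensional polynomial space, $\|\nabla P\|_\infty\le C\|P\|_\infty$. So there is an integer $M=M(d,m)$ with the following property. If one point $t_k$ is chosen in each of the $M^d$ congruent subcubes of $\mathcal X$, then $\|P\|_\infty\le2\max_k|P(t_k)|$. Thus $\|f\|_\infty^2\le C\sum_kf(t_k)^2+C|f|_{m,\mathcal X}^2$. Rescaling to a cube $Q$ of side $1/J$ gives

$$
\int_Qf^2\le CJ^{-d}\sum_kf(t_k)^2+CJ^{-2m}|f|_{m,Q}^2 .
$$

If $Mb_0>1$, the lemma follows from $\|f\|_\rho\le\kappa\|f\|_K$. Otherwise partition $\mathcal X$ into cubes of side $1/J$, with $J=\lfloor1/(Mb_0)\rfloor$. Their subcubes have side $b=1/(MJ)\in[b_0,2b_0]$.

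In each open subcube, let $t_k$ minimize $|f|$ among the points of $Z$ there. Then $f(t_k)^2$ is at most $(\beta nb^d)^{-1}$ times the sum of $f(z_i)^2$ over that subcube. Sum over $Q$, using $\sum_Q|f|_{m,Q}^2\le|f|_{m,\mathcal X}^2\le C\|f\|_K^2$ and the upper density bound. ∎

Write $Q(t,h)=\{x\in\mathcal X:\|x-t\|_\infty\le h\}$, and take $C_4^d\ge8pC_2$.

**Lemma 5.** *Let $S$ be $V$-faithful and $h=h(V)\le1$. Let targets in $\mathcal X$ successively take the nearest unused point of $S$. If every $Q(t,2\sqrt d\,h)$ contains at most $nh^d/(4p)$ targets, then each target receives a point within Euclidean distance $\sqrt d\,h$.*

**Proof.** We use induction. For the current target $t$, faithfulness gives

$$
\#(S\cap Q(t,h))\ge n\big(h^d/(2p)-V-C_2\nu\big)\ge nh^d/(4p).
$$

By the induction hypothesis, any of these points already used was taken by an earlier target in $Q(t,2\sqrt d\,h)$. There are at most $nh^d/(4p)-1$ such targets, so some point of $S\cap Q(t,h)$ is still free. ∎

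### A.4 Proof of Theorem 2

Let $k=\lceil\varepsilon n\rceil$ with $\varepsilon=\varepsilon(d,p)$ small. Since $1/n\le\nu\le1/C_0$, we may assume $k\le2\varepsilon n$. Work on the events of Lemma 2 and of Lemma 3 for $x_1,\dots,x_k$. Neither event involves $S$, $V$ or $\alpha$.

Let $h=h(V)$. Each $Q(t,2\sqrt d\,h)$ contains at most

$$
4\varepsilon np(4\sqrt d\,h)^d+C_2n\nu\le nh^d/(4p)
$$

of these $k$ points. Lemma 5 therefore gives

$$
\|z_i-x_i\|_2\le\theta:=(1-\alpha)\sqrt d\,h\qquad(i\le k),
$$

and this is trivial if $h>1$. In particular, $LID\ge\varepsilon$ when $\eta\ge\theta$.

Now take an open cube in $\mathcal X$ of side $b\ge b_0:=5\theta+C\nu^{1/d}$. It contains $z_i$ whenever $i\le k$ and $x_i$ lies in the concentric cube of side $b/2$. The number of such $i$ is at least

$$
\varepsilon n(b/2)^d/(2p)-C_2n\nu\ge cnb^d .
$$

Since $\nu^{2m/d}\le\nu\le\lambda$, we have $b_0^{2m}\le C(\Gamma_V+\lambda)$. Lemma 4 and Proposition 1 complete the proof. ∎

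### A.5 Proof of Theorem 3

Choose $C_3$ large, then $C_4$ large, then $c_0$ small and $C_0$ large. This ensures $\ell_0\le h(0)\le h(V)\le\gamma\le1/2$. Work on the events of Lemma 2 and of Lemma 3 for $X$. In particular, $X$ is $0$-faithful.

*Step 1: the anchors are well defined.* Let $u\in\mathcal C$. In each coordinate, $a_u$ and $a'_u$ lie on opposite sides of $u$, at distances $W$ and $\gamma-W\le1/2$ in some order. Choose the sign of $v^{(j)}$ so that the step of length $W$ points toward the nearer endpoint of $[0,1]$. Both points then lie in $\mathcal X$. Every anchor satisfies $\alpha a_u+(1-\alpha)a'_u=u$.

All anchors lie in $\ell_0\mathbb Z^d$, so there are at most $(2/\ell_0)^d\le n/8$ of them. The exposed anchors, if any, number at most

$$
2d(W/\ell_1+1)(1/\ell_1+1)^{d-1}\le2^{d+1}dW\ell_1^{-d}\le Un .
$$

*Step 2: a record is released near each anchor.* The targets $a_u$ split into at most $2^d+1$ groups, each consisting of distinct points of a translate of $\ell_0\mathbb Z^d$. For $h\ge\ell_0$, a set $Q(t,2\sqrt d\,h)$ therefore contains at most

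$$
(2^d+1)(5\sqrt d\,h/\ell_0)^d\le nh^d/(4p)
$$

of them. The same holds for the $a'_u$. Apply Lemma 5 to $X$ and to $S$. The pair $(x,\xi)$ assigned to $u$ satisfies $\|x-a_u\|_2\le\sqrt d\,h(0)$ and $\|\xi-a'_u\|_2\le\sqrt d\,h(V)$. Its released record $z$ thus satisfies

$$
\|z-u\|_2\le\theta:=\sqrt d\,\big(\alpha h(0)+(1-\alpha)h(V)\big).
$$

For a protected anchor, $|x^{(j)}-\xi^{(j)}|\ge\gamma-2\sqrt d\,h(V)>\eta/(1-\alpha)$ for all $j$. Its pair is therefore compatible.

*Step 3: privacy.* Put $g=\eta/(1-\alpha)\le c_0$. The originals incompatible with a given $\xi$ lie in $d$ slabs of width $2g$. By Lemma 3 there are at most $d(4pg+C_2\nu)n\le n/8$ of them.

The points compatible with a given $x$ form $2^d$ disjoint boxes of total mass at least $1-2dpg$. By faithfulness, these boxes contain at least

$$
n\big[(1-2dpg)/2-2^d(V+C_2\nu)\big]\ge n/4
$$

points of $S$. At least $n/8$ of them remain after the anchors are served.

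Hence a nonempty set of at most $n/8$ remaining originals has at least $n/8$ compatible partners. A larger set is adjacent to every remaining point of $S$. Hall's theorem provides the required perfect matching.

A compatible pair has $|z^{(j)}-x^{(j)}|=(1-\alpha)|\xi^{(j)}-x^{(j)}|>\eta$ for all $j$. Only the records of exposed anchors can be disclosed, so $LID\le U$.

*Step 4: prediction.* Put $w=\alpha\eta$. The definitions give

$$
\ell_0\le\theta,\qquad W\le2w+3\theta,\qquad\theta^{2m}\le C(\Gamma_V+\lambda).
$$

Consider an open cube in $\mathcal X$ of side $b\ge5(W+\theta)$. Its concentric cube of side $b/2$ lies in $\mathcal C$ and contains at least $(b/(4\ell_0))^d$ anchors. By Step 2, their records lie in the larger cube. Lemma 4 gives (6) with

$$
A\lambda^*+B\le C(\lambda+\Gamma_V+w^{2m}).\tag{8}
$$

We claim that, for $U>0$, (6) also holds with

$$
A\lambda^*+B\le C\Big(\lambda+\Gamma_V+\frac{w\lambda^*}U+\Big(\frac w{nU}\Big)^{2m/d}\Big).\tag{9}
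$$

If $w\le\theta$, this follows from (8). Otherwise $W\le5w$, and so $\ell_1\le\ell_0+C(w/(nU))^{1/d}$. There are two cases.

- If $\ell_1>W$, then $w\le W<\ell_1$, and (9) again follows from (8).
- If $\ell_1\le W$, every point of $\ell_1\mathbb Z^d\cap\mathcal X$ is an anchor. Each open cube in $\mathcal X$ of side $b\ge5(\ell_1+\theta)$ then contains at least $(b/(4\ell_1))^d$ records. Lemma 4 gives $A\le Cn\ell_1^d\le C(1+w/U)$ and $B\le C(\ell_1+\theta)^{2m}$, which proves (9).

Apply Proposition 1 with the better of (8) and (9). ∎

### A.6 Proofs of Theorem 4 and Corollary 1

We work in the setting of Section 5.

**Lemma 6.** *Let $Q_1,\dots,Q_J\subset\mathcal X$ be disjoint open cubes of side $\ell$, with $\Lambda:=\ell^{2m}\ge\lambda$. There is $f^\star$ with $\|h^\star\|_\rho\le1$ for which the following holds with probability at least $0.9$. Every list $Z$ whose number $N$ of points in $\bigcup_jQ_j$ satisfies*

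$$
N\le J\max\{1/2,\ c_1n\lambda^*\ell^{d-2m}\}\tag{10}
$$

*has $\|f_Z-f^\star\|_\rho\ge c\Lambda^r$. Here $c_1>0$ is a small constant.*

**Proof.** Fix an integer $k\ge m$ and $\psi_0\in C_c^\infty((0,1)^d)$ such that $\psi=\Delta^k\psi_0$ has unit $L^2$ norm. Let $\psi_j$ be $\psi$ composed with the dilation and translation taking $Q_j$ to $(0,1)^d$. Put $\Phi=\sum_j\psi_j$, so that $\|\Phi\|_\rho^2=J\ell^d$.

Let $\phi$ be the sum of any subset of the $\psi_j$. Since the supports are disjoint, $\|(I-\Delta)^k\phi\|_\rho\le C\ell^{-2k}\|\phi\|_\rho$. Also $\phi=\ell^{2k}\Delta^k\phi_0$, where $\phi_0$ is the corresponding sum of copies of $\psi_0$. Hence $\|(I-\Delta)^{-k}\phi\|_\rho\le C\ell^{2k}\|\phi\|_\rho$. Hölder's inequality on the Fourier coefficients yields

$$
\|L_K^t\phi\|_\rho\le C_*\Lambda^t\|\phi\|_\rho\qquad(|t|\le1).\tag{11}
$$

Set $f^\star=aL_K\Phi$ with $a=\Lambda^{r-1}/(C_*\|\Phi\|_\rho)$. By (11), $\|h^\star\|_\rho\le1$ and $\|f_\lambda\|_K\le\|f^\star\|_K\le\Lambda^{r-1/2}$. Since $r\ge1/2$, Lemma 2 with $\delta=0.1$ gives $\|\hat f\|_K\le C\Lambda^{r-1/2}$. This event depends only on $D$.

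If $N\le J/2$, let $\phi$ be the sum over the cubes containing no point of $Z$. Since $f_Z\in\operatorname{span}\{K_{z_i}\}$, we have $\langle f_Z,\phi\rangle_K=0$.

Otherwise (10) forces $\lambda^*>0$, and we take $\phi=\Phi$. Using $\|(T_Z+\lambda^*)^{-1}T_Z^{1/2}\|\le1/(2\sqrt{\lambda^*})$ and (10),

$$
|\langle f_Z,\phi\rangle_K|\le\frac{\|\hat f\|_K\|\Phi\|_Z}{2\sqrt{\lambda^*}}\le C\Lambda^{r-1/2}\sqrt{\frac N{n\lambda^*}}\le C\sqrt{c_1}\,\Lambda^{r-1}\|\Phi\|_\rho\le\frac a4\|\Phi\|_\rho^2
$$

for small $c_1$.

In both cases $\langle f^\star,\phi\rangle_K=a\|\phi\|_\rho^2\ge a\|\Phi\|_\rho^2/2$. Hence, by (11),

$$
\frac a4\|\Phi\|_\rho^2\le\langle f^\star-f_Z,\phi\rangle_K=\langle f^\star-f_Z,L_K^{-1}\phi\rangle_\rho\le C_*\Lambda^{-1}\|\Phi\|_\rho\|f^\star-f_Z\|_\rho .
$$

The error is thus at least $\Lambda^r/(4C_*^2)$. ∎

**Proof of Theorem 4.** In both cases below, $\ell^{2m}$ is a constant multiple of $\max\{\Gamma_V,\Gamma_U\}$. It is therefore at least $\lambda$ when the constant in the theorem is large, and it suffices to verify (10).

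Suppose $\Gamma_V\ge\Gamma_U$. Let $\rho^*$ be uniform on $\mathcal X\setminus[0,V^{1/d}]^d$, so that $\tau=V$. Under any map $\pi$, every released record has a coordinate exceeding $\ell=(1-\alpha)V^{1/d}$. Apply Lemma 6 to the single cube $(0,\ell)^d$, for which $N=0$.

Suppose $\Gamma_U>\Gamma_V$. Take $\rho^*=\rho$ and put $w=\alpha\eta>0$. An undisclosed record has $|x^{(1)}-\xi^{(1)}|>\eta/(1-\alpha)$, and hence

$$
z^{(1)}\ge\alpha(1-\alpha)\max\{x^{(1)},\xi^{(1)}\}>w .
$$

So the slab $(0,w)\times(0,1)^{d-1}$ contains at most $Un$ released records. Let $\ell=c_2\Gamma_U^{1/(2m)}\le w$, with $c_2\le1$ small. The slab contains $J\ge2^{-d}w\ell^{-d}$ disjoint open cubes of side $\ell$, and $N\le Un$. By the definition of $\Gamma_U$, one of the following holds.

- $U=0$. Then $N=0$.
- $\Gamma_U\le2(w/(nU))^{2m/d}$. Then $Un\le2c_2^dw\ell^{-d}\le J/2$.
- $\Gamma_U\le2w\lambda^*/U$. Then $Un\le2c_2^{2m}n\lambda^*w\ell^{-2m}\le c_1Jn\lambda^*\ell^{d-2m}$.

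In each case (10) holds, and Lemma 6 applies. ∎

**Proof of Corollary 1.** For (i), let $\ell=(c_3\lambda)^{1/(2m+d)}$. Then $\ell^{2m}=(c_3\lambda)^{1/(1+s)}\ge\lambda$ for large $n$. A record falls in $(0,\ell)^d$ only if both $x_i$ and $\xi_i$ lie in $[0,2\ell)^d$. By Markov's inequality, with probability at least $0.9$,

$$
N\le10n(2\ell)^{2d}=10\cdot4^dc_3\,n\lambda\,\ell^{d-2m}.
$$

For small $c_3$ this gives (10) with $J=1$, and Lemma 6 applies. Part (ii) follows from Theorem 2 and Lemma 3 with $V=0$ and $\delta=1/n$. ∎
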